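# DUAL GAP COMPLEXITY OF LIPSCHITZ PSEUDOMONOTONE VARIATIONAL INEQUALITIES AND THE HELLY DEPTH OF THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

*Let $C$ be a closed convex set of diameter at most one in a Hilbert space. We study how many operator values are needed to reduce the dual gap of a variational inequality on $C$ to $\varepsilon$, uniformly over pseudomonotone operators that are bounded by one and 1-Lipschitz on $C$. Up to powers of $\varepsilon$ and a change of scale, this number is a geometric invariant of $C$, which we call its Helly depth. The upper bound uses no weak continuity. The lower bound holds for randomized methods, and for operators that are pseudomonotone on the whole space and have the property (WSC) of Yin and Shahzad. Hence a uniform rate exists exactly when the depth is finite at every scale. Balls and order intervals of $L^2$ admit polynomial rates independent of the dimension. At a fixed small accuracy, the $n$-dimensional simplex requires order $\log n$ values, certain polytopes require order $n$, and no finite number suffices for the simplex of $\ell^2$. Only operator evaluations are counted.*

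**Keywords:** Variational inequality, pseudomonotone operator, dual gap function, weak continuity, oracle complexity.

**MSC2020:** 47J20, 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. Given $\varphi:C\to H$, we consider the problem of finding $u\in C$ with
$$\langle \varphi(u),y-u\rangle\ge 0,\quad \forall y\in C. \tag{1}$$

For Lipschitz monotone operators, (1) can be solved by the extragradient method of Korpelevich [11]. Its extensions to pseudomonotone operators in Hilbert spaces have usually carried an extra hypothesis. Ceng, Teboulle and Yao [4] assumed weak-to-strong sequential continuity, and Vuong [19] assumed weak sequential continuity. Yin and Shahzad [20] proved strong convergence of a viscosity method, with an additional fixed point constraint, when $\varphi$ is pseudomonotone on $H$, Lipschitz on $C$, and satisfies
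$$u_n\rightharpoonup u,\quad \liminf_{n\to\infty}\|\varphi(u_n)\|=0\quad\Longrightarrow\quad \varphi(u)=0. \tag{WSC}$$
Their theorem gives no rate.

These hypotheses are used to pass from small residuals to solutions. A measure of error that needs no such help is the *dual gap*
$$\operatorname{Gap}(x)=\sup_{y\in C}\langle\varphi(y),x-y\rangle,\quad x\in C. \tag{2}$$
It is convex and weakly lower semicontinuous. For a continuous pseudomonotone operator, it vanishes exactly at the solutions of (1). Points with $\operatorname{Gap}(x)\le\varepsilon$ are also called $\varepsilon$-Minty solutions [10].

For Lipschitz monotone operators, Nemirovski [14] showed that $O(1/\varepsilon)$ evaluations give $\operatorname{Gap}(x)\le\varepsilon$. The set $C$ enters only through its diameter. For Lipschitz pseudomonotone operators, Dang and Lan [6] obtained a residual at most $\varepsilon$ in $O(\varepsilon^{-2})$ steps, but without monotonicity the residual does not control (2). Anagnostides, Farina, Sandholm and Zhang [1] treated Lipschitz operators on $\mathbb R^n$ that merely possess a Minty solution. They solved (1) approximately in polynomial time, and gave an exponential lower bound for approximating a Minty solution.

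This leads us to ask on which sets $C$ the operators of [20] admit a uniform rate for (2), by any method. We answer this question in terms of an integer $d(C,r)$, defined in Section 2 from intersections of convex hulls of balls in $C$. Normalize the diameter of $C$, the bound for $\varphi$ on $C$ and its Lipschitz constant on $C$ to be at most one. We prove that, for $0<\varepsilon\le 1/64$, the optimal worst-case number of evaluations lies between
$$\frac{\sqrt\varepsilon}{4}\,d(C,8\sqrt\varepsilon)-2\qquad\text{and}\qquad \frac{324}{\varepsilon^{2}}\,d\Big(C,\frac\varepsilon9\Big)+O\Big(\frac{1}{\varepsilon^{4}}\log\frac1\varepsilon\Big). \tag{3}$$
The upper bound requires pseudomonotonicity only on $C$ and does not use (WSC). The lower bound holds under the three hypotheses of [20] listed above. Thus (WSC) has no influence on the existence of a uniform rate. In contrast with the monotone case, the shape of $C$ decides it.

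Our proofs adapt several known ideas. The rank in Lemma 2.3 is modelled on Littlestone's mistake bound [12], and Helly-type parameters occur in online learning in [9]. The algorithm combines the weighting of specialists [7], the guessing of mistakes [3], the perceptron estimate [17], and a fixed point choice of the query in the spirit of defensive forecasting [18]. Keeping a ball inside successive cuts is standard in minimization [16, Section 3.2]. The lower bound uses a maximum of affine functions, as in [15], with local smoothing, as in [8].

## 2. Preliminaries

After a translation and a dilation, we assume that $0\in C$ and $\operatorname{diam}C\le1$. For $y\in C$ and $r\geq 0$, the *relative ball* is
$$B(y,r)=\{x\in C:\|x-y\|\le r\}.$$
We often use the following consequence of the normalization:
$$x\in B(y,s),\ b\in C,\ t\in[0,1]\quad\Longrightarrow\quad x+t(b-x)\in B(y,s+t). \tag{4}$$

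An operator $\varphi$ is *pseudomonotone* on a set if, for all $x,y$ in that set,
$$\langle\varphi(y),x-y\rangle\ge0\quad\Longrightarrow\quad\langle\varphi(x),x-y\rangle\ge0.$$
By contraposition, with $x$ and $y$ interchanged, this is equivalent to
$$\langle\varphi(y),x-y\rangle>0\quad\Longrightarrow\quad\langle\varphi(x),x-y\rangle>0. \tag{5}$$

We consider two classes of operators.

(i) $\mathcal P(C)$ consists of the pseudomonotone, 1-Lipschitz operators $\varphi:C\to H$ with $\|\varphi(x)\|\le1$ on $C$.

(ii) $\mathcal P_0(C)$ consists of the operators $\varphi:H\to H$ that are pseudomonotone on $H$, satisfy (WSC), and whose restrictions to $C$ belong to $\mathcal P(C)$.

A *method* knows $C$ and $\varepsilon$, evaluates $\varphi$ at adaptively chosen points, and returns a point $x\in C$. All other computations are free.

Let $Q(C,\varepsilon)$ be the least $N$ for which some deterministic method, using at most $N$ evaluations in $C$, achieves $\operatorname{Gap}(x)\le\varepsilon$ for every $\varphi\in\mathcal P(C)$. Let $Q_0(C,\varepsilon)$ be the least $N$ for which some randomized method, using at most $N$ evaluations anywhere in $H$, achieves this with probability at least $1/2$ for every $\varphi\in\mathcal P_0(C)$. The value is $\infty$ if no such $N$ exists. Clearly $Q_0\le Q$.

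**Definition 2.1.** *Let $0<r\le1$ and $\mathcal K_0=\{B(y,r):y\in C\}$. Let $\mathcal K_{j+1}$ be the family of all sets*
$$\operatorname{conv}(G_1\cup\dots\cup G_l),\quad\text{where } G_1,\dots,G_l\in\mathcal K_j\ \text{ and }\ G_1\cap\dots\cap G_l=\emptyset.$$
*The **Helly depth** $d(C,r)$ is the least $j$ with $\mathcal K_j=\emptyset$, or $\infty$ if there is no such $j$.*

Every member of $\mathcal K_j$ is nonempty, convex and weakly compact. The construction of a member of $\mathcal K_k$ is recorded by a finite rooted tree, which we call an *$r$-tree of height $k$*. Its leaves are relative balls of radius $r$, all at level $k$. Every other vertex is the convex hull of its children, and these children have no common point. Such a tree exists if and only if $k<d(C,r)$.

**Lemma 2.1** ([5]). *If $\varphi$ is continuous and pseudomonotone on $C$, then $x\in C$ solves (1) if and only if $\operatorname{Gap}(x)=0$.*

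**Lemma 2.2** ([2, Chapter 12]). *Let $\Phi:H\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and let $\mu>0$. The Moreau envelope*
$$\Phi_\mu(x)=\min_{z\in H}\Big\{\Phi(z)+\frac{\|z-x\|^2}{2\mu}\Big\}$$
*is convex and differentiable. Its gradient is $1/\mu$-Lipschitz and has norm at most $\Lambda$. The minimum is attained within distance $\Lambda\mu$ of $x$.*

In particular, if two such functions agree on a ball of $H$ with centre $x$ and radius $2\Lambda\mu$, then their envelopes agree near $x$.

When $d(C,r)<\infty$ and $G\subset C$, let $\operatorname{rk}G$ be the least $j$ such that $G$ contains no member of $\mathcal K_j$. The rank is monotone under inclusion and is at most $d(C,r)$. It is positive exactly when $G$ contains a relative ball of radius $r$.

**Lemma 2.3.** *Let $d(C,r)<\infty$, and let $G\subset C$ be convex with $\operatorname{rk}G\ge1$. There is a point $c(G)\in C$ such that $\operatorname{rk}G'<\operatorname{rk}G$ for every $G'\subset G$ with $c(G)\notin G'$.*

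*Proof.* Put $j=\operatorname{rk}G$, and consider the members of $\mathcal K_{j-1}$ contained in $G$. If finitely many of them had empty intersection, their convex hull would be a member of $\mathcal K_j$ inside $G$, which is impossible. By weak compactness they all share a point $c(G)$. A subset of $G$ that omits this point contains none of them. □

For sets of rank zero we put $c(G)=0$.

## 3. Main results

We begin with an algorithm and its rate. We then prove the lower bound, and finally estimate the depth of several standard sets.

Let $\varphi\in\mathcal P(C)$ and $0<\varepsilon\le1$. The parameters are chosen as follows.

(C1): $\rho=\varepsilon/9$ and $\beta=\rho^2/9$.

(C2): $d=d(C,\rho)$ is assumed finite, and the ranks and the points $c(G)$ refer to the radius $\rho$.

(C3): $N=\lceil 4\rho^{-2}d+16\rho^{-4}\log(18/\rho^2)\rceil$.

(C4): $\vartheta:\mathbb R\to[0,1/2]$ is continuous, with $\vartheta(t)=0$ for $t\le5\rho$ and $\vartheta(t)=1/2$ for $t\ge6\rho$.

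For $x\in C$, write $\hat x=(x,1)\in H\times\mathbb R$, so that $\|\hat x\|^2\le2$.

The algorithm keeps a finite list of triples $h=(w_h,u_h,G_h)$. Each triple is a guess about a test point $y$ in (2). The vector $u_h\in H\times\mathbb R$ estimates the affine function $\langle\varphi(y),\cdot-y\rangle$, the convex set $G_h$ is meant to contain $B(y,\rho)$, and $w_h$ is a weight.

**Algorithm 3.1.** *Start with the single triple $(1,0,C)$ and with $n=0$.*

*Step 1. For each triple $h$, put $c_h=c(G_h)$ and $\theta_h(x)=\vartheta(\langle u_h,\hat x\rangle)$. Choose $x_n$ in the convex hull of the points $c_h$ so that*
$$\sum_h w_h\theta_h(x_n)(x_n-c_h)=0. \tag{6}$$

*Step 2. Evaluate $\varphi(x_n)$ and define*
$$M_n=\max_{b\in C}\langle\varphi(x_n),b-x_n\rangle,\qquad U_n=\{z\in C:\langle\varphi(x_n),x_n-z\rangle>\rho M_n\}.$$
*If $M_n=0$, put $q_h=1$ for all $h$. Otherwise put*
$$q_h=1+\theta_h(x_n)\frac{\langle\varphi(x_n),x_n-c_h\rangle}{M_n}. \tag{7}$$

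*Step 3. Let $G_h'=G_h\cap U_n$ if $\theta_h(x_n)>0$, and $G_h'=G_h$ otherwise. Replace each $h$ by its three successors*
$$h^0=\big((1-2\beta)q_hw_h,\ u_h,\ G_h'\big),\qquad h^\pm=\Big(\beta q_hw_h,\ u_h\pm\frac\rho2\hat x_n,\ G_h\Big).$$

*Step 4. Increase $n$ by one. If $n<N$, go to Step 1. Otherwise return $\bar x=\frac1N\sum_{i=0}^{N-1}x_i$.*

**Remark 3.1.** Each iteration uses one value of $\varphi$. However, the list grows exponentially and Step 1 is a fixed point problem. We claim efficiency only in the number of evaluations.

**Proposition 3.1.** *Algorithm 3.1 is well defined, and the following hold at every iteration.*

*(i) The weights are positive and sum to one, and $q_h\ge1/2$.*

*(ii) If $\theta_h(x_n)>0$ and $c_h\in U_n$, then $q_h\ge1+\rho\,\theta_h(x_n)$.*

*(iii) If $y\in C$ and $\langle\varphi(y),x_n-y\rangle>4\rho$, then $B(y,\rho)\subset U_n$.*

*Proof.* Suppose that the current weights are positive and sum to one. Then
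$$x\mapsto x+\sum_hw_h\theta_h(x)(c_h-x)$$
maps the polytope spanned by the $c_h$ continuously into itself. Brouwer's theorem gives a solution of (6).

Since $\langle\varphi(x_n),x_n-c_h\rangle\ge-M_n$, we have $q_h\ge1/2$. By (6) and (7), $\sum_hw_hq_h=1$. Hence the new weights are positive and sum to one. The new sets are convex because $U_n$ is convex. By induction, the algorithm is well defined and (i) holds.

Under the assumptions of (ii), suppose that $M_n=0$. Then all the numbers $\langle\varphi(x_n),x_n-c_{h'}\rangle$ are nonnegative, and the one with $h'=h$ is positive. This contradicts (6). So $M_n>0$, and (ii) follows from (7).

For (iii), first let $z'\in B(y,2\rho)$. Then
$$\langle\varphi(z'),x_n-z'\rangle\ge\langle\varphi(y),x_n-y\rangle-\|\varphi(y)\|\|z'-y\|-\|\varphi(z')-\varphi(y)\|\|x_n-z'\|>0.$$
By (5), $\langle\varphi(x_n),x_n-z'\rangle>0$. Now let $z\in B(y,\rho)$, and let $b\in C$ attain $M_n$. By (4), we may take $z'=z+\rho(b-z)$. This gives
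$$(1-\rho)\langle\varphi(x_n),x_n-z\rangle>\rho M_n\ge0,$$
and therefore $z\in U_n$. □

We now estimate the gap of the output.

**Theorem 3.1.** *Under (C1)–(C4), for every $\varphi\in\mathcal P(C)$, the output of Algorithm 3.1 satisfies $\operatorname{Gap}(\bar x)\le\varepsilon$. Consequently,*
$$Q(C,\varepsilon)\le 324\,\varepsilon^{-2}d(C,\varepsilon/9)+c_0\,\varepsilon^{-4}\log(2/\varepsilon), \tag{8}$$
*where $c_0$ is an absolute constant.*

*Proof.* Fix $y\in C$ and put
$$u^*=\big(\varphi(y),-\langle\varphi(y),y\rangle\big),\qquad e_n=\langle u^*,\hat x_n\rangle=\langle\varphi(y),x_n-y\rangle.$$
Then $\|u^*\|^2\le2$ and $e_n\le1$.

We follow one line of successors from the initial triple. Let $h$ be the triple reached at iteration $n$. If $|e_n-\langle u_h,\hat x_n\rangle|>\rho$, we call $n$ a *correction* and pass to $h^+$ or $h^-$, according to the sign of $e_n-\langle u_h,\hat x_n\rangle$. Otherwise we pass to $h^0$.

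At a correction, the new vector $u'$ satisfies
$$\|u'-u^*\|^2=\|u_h-u^*\|^2-\rho\,|e_n-\langle u_h,\hat x_n\rangle|+\frac{\rho^2}4\|\hat x_n\|^2\le\|u_h-u^*\|^2-\frac{\rho^2}2.$$
At the other iterations the vector is unchanged. So the number $J$ of corrections satisfies
$$J\le4\rho^{-2}. \tag{9}$$

Next, we show that $B(y,\rho)\subset G_h$ all along the line. The set can change only when $n$ is not a correction and $\theta_h(x_n)>0$. In that case $\langle u_h,\hat x_n\rangle>5\rho$, so $e_n>4\rho$. Proposition 3.1(iii) then shows that the ball is retained. In particular, the rank stays positive.

Call $n$ a *reduction* if it is not a correction, $\theta_h(x_n)>0$ and $c_h\notin U_n$. By Lemma 2.3, each reduction lowers the rank. Since the rank never increases, there are at most $d$ reductions.

Suppose that $n$ is neither a correction nor a reduction. Then $\theta_h(x_n)=0$ or Proposition 3.1(ii) applies, so $q_h\ge1$. If moreover $e_n\ge7\rho$, then $\langle u_h,\hat x_n\rangle\ge6\rho$. Hence $\theta_h(x_n)=1/2$ and $q_h\ge1+\rho/2$.

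Let $A$ be the number of $n<N$ with $e_n\ge7\rho$. The last weight on our line is at most one. Using $q_h\ge1/2$ at corrections and reductions, we obtain
$$1\ge(1-2\beta)^N\,\beta^J\,2^{-J-d}\,(1+\rho/2)^{A-J-d}.$$
Since $\log(1+\rho/2)\ge\rho/3$ and $-\log(1-2\beta)\le3\beta$, it follows that
$$A\le J+d+\frac3\rho\Big(3\beta N+J\log\frac2\beta+d\Big)\le\rho N+\frac4\rho\Big(d+J\log\frac{18}{\rho^2}\Big).$$
By (9) and (C3), $A\le2\rho N$. Therefore
$$\langle\varphi(y),\bar x-y\rangle=\frac1N\sum_{n<N}e_n\le7\rho+\frac AN\le\varepsilon.$$
The iterates do not depend on $y$, so $\operatorname{Gap}(\bar x)\le\varepsilon$. Estimate (8) follows from (C3). □

The next theorem shows that a linear dependence on the depth cannot be avoided.

**Theorem 3.2.** *For $0<\varepsilon\le1/64$,*
$$Q_0(C,\varepsilon)\ge\frac{\sqrt\varepsilon}4\,d(C,8\sqrt\varepsilon)-2. \tag{10}$$
*This includes the case of infinite depth. The bound remains true if the operators are also required to be gradients of pseudoconvex functions on $H$.*

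*Proof.* Put $\gamma=\sqrt\varepsilon\le1/8$, and fix an $8\gamma$-tree of height $k\ge1$. We show that a successful method with $N$ evaluations has $N+1\ge\gamma k/4$. This implies (10), which is trivial if no such tree exists.

We first choose a random path from the root to a leaf. Consider a vertex with children $G_1,\dots,G_l$. The weakly compact convex set $G_1\times\dots\times G_l$ misses the diagonal of $H^l$. Strict separation gives $a_1,\dots,a_l\in H$ with
$$\sum_ia_i=0,\qquad \sum_i\max_{z\in G_i}\langle a_i,z\rangle<0.$$
Put
$$\ell_i(x)=\langle a_i,x\rangle-\max_{z\in G_i}\langle a_i,z\rangle,\qquad m_i=\max_C\ell_i\ge0.$$
Then $\ell_i\le0$ on $G_i$, and $\sum_i\ell_i$ is a positive constant. Thus $m=\sum_im_i>0$. We move to the child $G_i$ with probability $m_i/m$, and attach to this move the affine function $\ell_i/m_i+3\gamma$.

Let $\lambda_1,\dots,\lambda_k$ be the functions attached to the successive moves, and let $B(y,8\gamma)$ be the leaf reached. The functions $\ell_i$ with $m_i=0$ are nonpositive on $C$. Hence, conditionally on the first $j-1$ moves,
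$$\lambda_j(x)\le1+3\gamma,\qquad \mathbb E\,\lambda_j(x)>3\gamma,\qquad\forall x\in C. \tag{11}$$

Let $x\in B(y,4\gamma)$, let $G_i$ be a child on the path, and let $b\in C$ attain $m_i$. By (4), $x+4\gamma(b-x)\in B(y,8\gamma)\subset G_i$. So $(1-4\gamma)\ell_i(x)+4\gamma m_i\le0$, and $\ell_i(x)/m_i\le-4\gamma$. Therefore
$$\lambda_j\le-\gamma\ \text{ on }B(y,4\gamma),\qquad1\le j\le k. \tag{12}$$

Next, we associate a convex function with the path. The tree is finite, so there is a common Lipschitz constant $L\ge1$ for all functions attached to its moves. Write $D(x)=\operatorname{dist}(x,C)$ and $\kappa=\gamma/6$. Define on $H$
$$\lambda_0(x)=2LD(x)-\gamma,\qquad\lambda_{k+1}(x)=\|x-y\|-4\gamma,\qquad\Phi=\max_{0\le j\le k+1}\kappa^j\lambda_j.$$
Every term of this maximum is convex and $2L$-Lipschitz. Moreover,
$$\lambda_j(x)\le\tfrac32+LD(x),\qquad1\le j\le k+1.$$
We compare the terms in three situations.

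(a) If $LD(x)\ge\gamma$, then $\lambda_0(x)\ge LD(x)$, while $\kappa^j\lambda_j(x)\le LD(x)/2$ for $j\ge1$.

(b) If $LD(x)<\gamma$ and $\lambda_j(x)\ge\gamma$ for some $1\le j\le k$, then $\kappa^i\lambda_i(x)\le2\kappa^{j+1}=\kappa^j\gamma/3$ for all $i>j$.

(c) If $x\in B(y,4\gamma)$, then (12) and $\lambda_0(x)=-\gamma$ give $\kappa^j\lambda_j(x)\le-\kappa^k\gamma$ for $0\le j\le k$. On the other hand, $\kappa^{k+1}\lambda_{k+1}(x)\ge-\kappa^k\gamma/12$.

In each situation the dominated terms are smaller by at least $\kappa^k\gamma/2$. They therefore remain dominated within distance $\eta=\kappa^k\gamma/(8L)$ of $x$. Put $\mu=\eta/(4L)$. By Lemma 2.2, the function $\Phi_\mu$ near $x$ does not depend on the path in case (a), and depends only on its first $j$ moves in case (b).

The envelope of $\kappa^{k+1}\lambda_{k+1}$ has the form $\Theta(\|x-y\|)$. Here $\Theta$ does not depend on the path, and $\Theta'(t)=\min\{t/\mu,\kappa^{k+1}\}$. So $\Theta$ is strictly increasing, with $\Theta'(t)=\kappa^{k+1}$ for $t\ge\gamma$. From $\Phi\ge\kappa^{k+1}\lambda_{k+1}$ and (c), we have
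$$\Phi_\mu\ge\Theta(\|\cdot-y\|)\ \text{ on }H,\ \text{ with equality near each point of }B(y,4\gamma). \tag{13}$$

We now define the operator. Let
$$\psi(t)=\tfrac12\max\big\{0,\min\{t-\gamma,\,4\gamma-t\}\big\}.$$
Define a continuous function $\omega:\mathbb R\to[0,\infty)$ by $\omega(\Theta(t))=\psi(t)/\kappa^{k+1}$ for $\gamma\le t\le4\gamma$, and by $\omega=0$ outside $[\Theta(\gamma),\Theta(4\gamma)]$. This function does not depend on the path. Put
$$\varphi(x)=\Big(\frac\mu2+\omega(\Phi_\mu(x))\Big)\nabla\Phi_\mu(x),\qquad x\in H. \tag{14}$$

As a positive multiple of a monotone operator, $\varphi$ is pseudomonotone on $H$. It is the gradient of the pseudoconvex function $\Omega\circ\Phi_\mu$, where $\Omega'=\mu/2+\omega>0$. If $u_n\rightharpoonup u$ and $\liminf\|\varphi(u_n)\|=0$, then $\nabla\Phi_\mu(u_n)\to0$ along a subsequence. The gradient inequality and weak lower semicontinuity show that $u$ minimizes $\Phi_\mu$. Thus $\varphi(u)=0$, and (WSC) holds.

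Write $x\in C$ as $x=y+t\xi$ with $t\ge0$ and $\|\xi\|=1$. Applying (13) separately for $t\le4\gamma$ and $t>4\gamma$, we get
$$\varphi(x)=\frac\mu2\nabla\Phi_\mu(x)+\psi(t)\xi. \tag{15}$$
Both summands have norm at most $1/2$, and the first is $1/2$-Lipschitz. Since $\psi$ is $1/2$-Lipschitz and $0\le\psi(t)\le t/2$,
$$\|\psi(t)\xi-\psi(t')\xi'\|^2=(\psi(t)-\psi(t'))^2+\psi(t)\psi(t')\|\xi-\xi'\|^2\le\tfrac14\|t\xi-t'\xi'\|^2.$$
Hence $\varphi\in\mathcal P_0(C)$.

If $t>4\gamma$, then $z=y+2\gamma\xi$ lies in $C$. By (13) and (15), $\varphi(z)=\sigma\xi$ with $\sigma\ge\gamma/2$. Consequently,
$$\operatorname{Gap}(x)\ge\langle\varphi(z),x-z\rangle>\gamma^2=\varepsilon,\qquad\forall x\in C\setminus B(y,4\gamma). \tag{16}$$

It remains to show that this ball is hard to find. Fix a deterministic method with at most $N$ evaluations, and treat its output as one more query. We reveal the path gradually. At a query $x$ with $LD(x)\ge\gamma$, we reveal nothing. At any other query, we reveal new moves one at a time until a newly revealed function satisfies $\lambda_j(x)\ge\gamma$. If the path ends before this happens, we call it *exhausted* and stop.

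Until exhaustion, (a), (b) and (14) show that all answers are determined by the revealed moves. The next query is therefore determined by them as well. For a query with $LD(x)<\gamma$, (11) gives $\lambda_j(x)\le2$, and shows that the conditional mean of $\lambda_j(x)$ exceeds $2\gamma$. So each new move satisfies $\lambda_j(x)\ge\gamma$ with conditional probability at least $\gamma/2$. The expected number of moves revealed per query is thus at most $2/\gamma$.

Exhaustion requires all $k$ moves to be revealed. By Markov's inequality, its probability is at most $2(N+1)/(\gamma k)$. If there is no exhaustion, the output $x\in C$ has $\lambda_j(x)\ge\gamma$ for some $1\le j\le k$, and the method fails by (12) and (16).

Averaging over internal randomness gives the same bound on the mean success probability of a randomized method. If it succeeds with probability at least $1/2$ on each of these finitely many operators, then $N+1\ge\gamma k/4$. □

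**Remark 3.2.** The identity is a Lipschitz pseudocontraction, so Theorem 3.2 also applies to the common solution problem of [20]. Theorem 3.1 concerns the variational inequality alone. As in [20], the Lipschitz constant is prescribed only on $C$. Off $C$, the Lipschitz constant of (14) may be very large.

Combining (8) and (10) with $Q_0\le Q$, we obtain (3) and the following characterization.

**Corollary 3.1.** *The following statements are equivalent.*

*(i) $Q(C,\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(ii) $Q_0(C,\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(iii) $d(C,r)<\infty$ for every $r\in(0,1]$.*

*Moreover, if one of these three quantities is bounded by a polynomial in the reciprocal of its second argument, then so are the other two.*

To apply this result, we estimate the depth. Put
$$\Delta_n=\Big\{x\in\mathbb R^n:x_i\ge0,\ \sum_ix_i\le\tfrac12\Big\},$$
and let $\Delta_\infty$ be the closed convex subset of $\ell^2$ defined by the same inequalities.

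**Proposition 3.2.** *Let $0<r\le1$.*

*(i) If $C$ is covered by $\nu$ relative balls of radius $r/2$, then $d(C,r)\le1+(2/r)\log\nu$.*

*(ii) If $C$ contains a closed ball of $H$ of radius $\delta>0$, then $d(C,r)\le1+(r\delta)^{-2}$.*

*(iii) If $C$ is an order interval in an $L^2$ space, for example a box in $\mathbb R^n$, then $d(C,r)\le1+64r^{-6}$.*

*(iv) If $r\le1/5$, then $d(\Delta_n,r)>\log_2n$ and $d(\Delta_\infty,r)=\infty$.*

*(v) For all large $n$, there is a polytope $P_n\subset\mathbb R^n$ of diameter at most one such that $d(P_n,r)>n/6$ whenever $r\le1/10$.*

*Proof.* In (i)–(iii) we bound the height $k$ of an arbitrary $r$-tree.

(i) Let $Y$ be the set of centres of the covering. For a vertex $G$, put
$$Y(G)=\{z\in Y:B(z,r/2)\subset G\}.$$
This set is nonempty because $G$ contains a leaf. Let $p$ be its mean.

Suppose that a child $G'$ has $|Y(G')|=(1-t)|Y(G)|$ with $t\le r/2$. Let $b$ be the mean of $Y(G)\setminus Y(G')$, or any point of $C$ if $t=0$. Then $p$ is the mean of the points $z+t(b-z)$, $z\in Y(G')$. By (4), $p\in G'$.

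Since the children have no common point, one of them satisfies $|Y(G')|<(1-r/2)|Y(G)|$. Following such children, we get $1\le\nu e^{-rk/2}$.

For (ii) and (iii), suppose that there are $s>0$ and a map $y\mapsto y^*$ of $C$ into itself such that, for every finite family $\{y_i\}\subset C$,
$$B(\bar y,s)\subset\operatorname{conv}\bigcup_iB(y_i,r),\qquad\forall\bar y\in\operatorname{conv}\{y_i^*\}. \tag{17}$$
We claim that $k\le s^{-2}$. For a vertex $G$, let $p(G)$ be the point of least norm in the convex hull of the points $y^*$, where $y$ runs over the centres of the leaves below $G$. Some child $G'$ omits $p(G)$. By (17), $\|p(G')-p(G)\|>s$. The projection inequality then gives
$$\|p(G')\|^2\ge\|p(G)\|^2+s^2.$$
All these norms are at most one, which proves the claim.

(ii) Let $z$ be the centre of the given ball, and put $y^*=y+r(z-y)$. By (4), $y^*+v\in B(y,r)$ whenever $\|v\|\le r\delta$. So (17) holds with $s=r\delta$.

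(iii) After a translation and a change of density, we may assume that $C=\{x:0\le x\le1\}$ in $L^2$ of a measure of total mass at most one. Take $y^*=y$ and $s=r^3/8$. Let $\bar y=\sum_i\alpha_iy_i$ be a convex combination, and let $z\in B(\bar y,s)$. Define pointwise
$$z_i=\begin{cases}y_i+(1-y_i)\dfrac{z-\bar y}{1-\bar y}&\text{where }z>\bar y,\\[2mm] y_i\,z/\bar y&\text{where }z<\bar y,\\ y_i&\text{elsewhere.}\end{cases}$$
Then $z_i\in C$, $\sum_i\alpha_iz_i=z$ and $\sum_i\alpha_i|z_i-y_i|=|z-\bar y|$. Since $|z_i-y_i|\le1$,
$$\sum_i\alpha_i\|z_i-y_i\|^2\le\|z-\bar y\|_{L^1}\le s.$$
So the indices with $\|z_i-y_i\|>r/2$ have total weight $t\le4s/r^2=r/2$. Let $b$ be the weighted mean of the corresponding $z_i$, or any point of $C$ if $t=0$. Then $z$ is a convex combination of the points $z_i+t(b-z_i)$ over the remaining indices. These points lie in $B(y_i,r)$ by (4), so (17) holds.

(iv) On the relative ball centred at the $i$-th nonzero vertex, we have $x_i\ge3/10$. Hence, for a finite index set $I$, the convex hull of the balls with $i\in I$ lies in $\{x:\sum_{i\in I}x_i\ge3/10\}$. Disjoint index sets thus give disjoint hulls. Repeatedly halving a set of $2^k$ indices produces an $r$-tree of height $k$.

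(v) By the Gilbert–Varshamov bound [13], for large $n$ there is a binary linear code $V\subset\{0,1\}^n$ of dimension $k\ge n/6$ and minimum Hamming distance at least $n/4$. Let $P_n=n^{-1/2}\operatorname{conv}V$. For a convex combination $x=n^{-1/2}\sum_{v'}\alpha_{v'}v'$ and for $v\in V$,
$$\|x-n^{-1/2}v\|\ge\frac1n\|\sqrt n\,x-v\|_1\ge\frac{1-\alpha_v}4.$$
Therefore $|\sqrt n\,x_i-v_i|\le1-\alpha_v\le2/5$ for all $i$ and all $x\in B(n^{-1/2}v,r)$.

Choose $k$ coordinates on which $V$ takes all $2^k$ patterns, and split the codewords successively by these coordinates. At each split, the two convex hulls of balls are strictly separated by a hyperplane $\sqrt n\,x_i=1/2$. This gives an $r$-tree of height $k$. □

**Corollary 3.2.** *Let $0<\varepsilon\le10^{-4}$. All sets below have diameter at most one.*

*(i) If $C$ contains a ball of $H$ of radius $\delta$, then $Q(C,\varepsilon)=O\big(\varepsilon^{-4}(\delta^{-2}+\log(1/\varepsilon))\big)$. If $C$ is an order interval of $L^2$, then $Q(C,\varepsilon)=O(\varepsilon^{-8})$. The implied constants are absolute.*

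*(ii) For fixed $\varepsilon$, both $Q(\Delta_n,\varepsilon)$ and $Q_0(\Delta_n,\varepsilon)$ are of exact order $\log n$ as $n\to\infty$.*

*(iii) For fixed $\varepsilon$, the suprema of $Q(C,\varepsilon)$ and $Q_0(C,\varepsilon)$ over $C\subset\mathbb R^n$ are of exact order $n$.*

*(iv) $Q_0(\Delta_\infty,\varepsilon)=\infty$.*

*Proof.* Apply (3) and Proposition 3.2, noting that $8\sqrt\varepsilon\le1/10$. Only the covering numbers for (ii) and (iii) remain to be estimated.

For (ii) we use Maurey's sampling argument. Given $x\in\Delta_n$, average $l=\lceil r^{-2}\rceil$ independent random vertices with mean $x$. The mean square error is at most $1/(4l)\le r^2/4$, so we may take $\nu\le(n+1)^l$. For (iii), comparison of volumes gives $\nu\le(1+4/r)^n$. □

**Remark 3.3.** On $\Delta_\infty$, the monotone operators in $\mathcal P(\Delta_\infty)$ require only $O(1/\varepsilon)$ evaluations [14]. By Corollary 3.2(iv), no method has a uniform dual gap rate over $\mathcal P_0(\Delta_\infty)$, and this includes the algorithm of [20]. The bounds in (3) are both linear in the depth, but their radii and their powers of $\varepsilon$ differ. We do not determine the optimal powers.
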